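# Time to Gridlock & the Throughput–Delay Limit of a Super-linear Horizontal Traffic Queue

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the horizontal traffic queue of Motie and Savla, a ring road with Poisson arrivals of rate $\lambda$ on which each vehicle drives at the $m$-th power of its headway. For $m>1$, they gave lower bounds on the throughput over a finite horizon $T$, and under release control with mean delay $\eta$. We determine how far these bounds can be improved as $T\to\infty$ and $\eta\to0$. Suppose that there is a single on-ramp and trips cover at most one lap, or that on-ramps are arbitrary and vehicles recirculate and leave according to fixed split ratios. Let $q(x)$ be the mean number of times a trip passes $x$, and suppose that $\Gamma=(m-1)\int q^{-1/(m-1)}dx$ is finite. We prove that, as $\lambda\to0$, a busy period lasts forever with probability $\exp(-(\Gamma+o(1))\lambda^{-1/(m-1)})$. The least mean delay among stabilizing release policies that do not know destinations has the same exponent. The two throughputs are asymptotic to $(\Gamma/\log T)^{m-1}$ and $(\Gamma/\log(1/\eta))^{m-1}$, the first being defined through a slowly growing bound on the queue length. For bounded trip lengths and independent arrival locations of full support, we prove the same laws with unmatched constants in place of $\Gamma$.

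## 1 Introduction

We study the horizontal traffic queue (HTQ) introduced by Motie and Savla [1]. Vehicles join a ring of length $L$ at random times and places, drive at speed $y^m$ when the vehicle ahead is at distance $y$, and leave after a random distance. We take $m>1$, so that the flow falls as the road fills. For this case, [1] bounds the throughput from below over a finite horizon $T$ (Theorems 2 and 3 there), and under a batch release policy with mean delay $\eta$ (Theorem 5 there). It gives no converse that depends on $T$ or $\eta$.

Our motivation is to learn how long such a road can run without control, and how little control is enough. Both answers depend on the probability of gridlock. Put $\beta=1/(m-1)$, and let $q(x)$ be the mean number of times that a trip passes $x$. Traffic of density $\rho$ has flow $\rho^{1-m}$, so the road just carries its demand at density $(\lambda q(x))^{-\beta}$. We show that the exponential cost of gridlock is $m-1$ times the number of vehicles in this profile. That is, the duration $B$ of a busy period satisfies
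$$
\Pr(B=\infty)=\exp\big(-(\Gamma+o(1))\lambda^{-\beta}\big)\quad\text{as }\lambda\to0,\qquad \Gamma:=(m-1)\int_0^L q(x)^{-\beta}\,dx. \tag{1}
$$
We prove this, when $\Gamma<\infty$, for a single on-ramp with trips of at most one lap, and for recirculating traffic with arbitrary on-ramps and fixed split ratios.

For these demands, the finite horizon throughput is asymptotic to $(\Gamma/\log T)^{m-1}$. The gridlock that we construct also survives every release policy that does not know destinations and seldom delays vehicles. This yields a lower bound on the delay of all such policies, which a simple timer policy matches in the exponent. The best throughput at mean delay $\eta$ is therefore asymptotic to $(\Gamma/\log(1/\eta))^{m-1}$. For the demands of [1] whose arrival locations have full support, we obtain both laws up to constant factors.

Gridlock on a ring freeway was analyzed in a deterministic model by Daganzo [2], and random times to breakdown appear in the simulations of Kerner [3]. Pooladsanj, Savla and Ioannou [4] maximize throughput by ramp metering under safe-gap car following, and Kelly and Williams [5] study metering in heavy traffic. Metastability in other queueing networks is treated in [6], and the many-vehicle limit of follow-the-leader dynamics in [7]. We know of no earlier exact gridlock exponent for the HTQ, and of no lower bound on the delay needed to stabilize it.

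The closest classical computation is for a processor sharing queue with total service rate $L^mN^{1-m}$, which is the rate of an evenly spaced HTQ. With exponential jobs this is a birth–death chain, and its escape probability is (1) with constant $q$. That computation does not transfer. The HTQ is not evenly spaced, and one large gap can raise its service rate by a factor of order $N^{m-1}$.

Our proof uses exponential martingales and a change of measure, as is standard in large deviations [8]. The optimal path was suggested by time reversal, as in product form networks [9] and macroscopic fluctuation theory [10]. Our passage count estimate is a microscopic analogue of the variational theory of kinematic waves [11]. The main contributions are an explicit optimal path for general ramps, and a comparison argument that keeps the vehicles behind this path for all time, even under control.

Section 2 sets up the problem, and Section 3 gives deterministic bounds on the motion. Section 4 proves (1), and Section 5 derives the throughput laws. Examples and conclusions follow in Sections 6 and 7. Two technical lemmas are proved in the appendix.

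### Notations

We write $M=\lambda^{-\beta}$, so that $\lambda M^m=M$. In *scaled units*, time is divided by $M^m$ and vehicle counts by $M$. We write $u_+=\max\{u,0\}$, and $f(x-)$ for a left limit. Positions are lifted to $\mathbb R$, and measures on the ring are extended periodically. The constant $C$ may change from line to line and never depends on $M$.

## 2 The Horizontal Traffic Queue (HTQ) Setup

### 2.1 Dynamics and demand

Vehicles arrive as a Poisson process of rate $\lambda$. They carry i.i.d. pairs $(O,D)$, where the origin $O$ has law $\varphi$ and $D>0$ is the trip length. Vehicle $i$ moves at speed $y_i^m$, where $y_i$ is its distance to the next vehicle, or $L$ if it is alone. A vehicle entering at an occupied point is placed behind the occupant. There is no overtaking. We let $N(t)$ be the number of vehicles on the road, and $B$ the duration of a busy period started by one arrival.

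We consider three classes of demand.

- **(S) Single ramp.** $O=0$ and $D\le L$, and $G(x):=\Pr(D>x)$ is positive for $x<L$.
- **(R) Split ratios.** $\varphi$ is arbitrary, and $\Pr(O+D>x\mid O=u)=G(x)/G(u)$ for $x\ge u$. Here $G:\mathbb R\to(0,\infty)$ is non-increasing and right-continuous, with $G(x+L)=\sigma G(x)$ for some $\sigma\in(0,1)$.
- **(F) Full support.** The support of $\varphi$ is the whole ring, and $D$ is bounded and independent of $O$.

Classes (S) and (F) contain all the demands simulated in [1]. Class (R) includes exponential trip lengths, and finitely many off-ramps with exit probabilities below one. Under (S) and (R), a vehicle leaves with hazard $H(dx)=|dG(x)|/G(x-)$, whatever its past.

We define $q(x)=E\,\#\{n\in\mathbb Z:O\le x+nL<O+D\}$, and $\Gamma$ by (1). Under (S), $q=G$. Under (R), $q\ge\sigma$, so $\Gamma<\infty$.

### 2.2 Problem statement

The queue length is finite at every finite time, so finite horizon throughput needs an explicit bound on it, as in Propositions 3 and 4 of [1]. Fix any $K_T$ with $K_T/\log T\to\infty$ and $\log K_T=o(\log T)$. Fix also an initial condition and $\delta\in(0,1)$.

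**Definition 1 (Finite Horizon Throughput).**
$$\lambda_{\max}(T)=\sup\{\lambda:\Pr(N(t)\le K_T\ \ \forall t\le T)\ge1-\delta\}.$$

A *release policy* may hold a vehicle that arrives at time $t_i$ off the road, and let it enter at its origin at a time $t_i'\ge t_i$. It may be randomized, and may use all past arrivals, positions and departures. It does not see destinations in advance. We call it *stabilizing* if $\liminf_t N(t)/t=0$ almost surely. Its *mean delay* is $E[\limsup_n n^{-1}\sum_{i\le n}(t_i'-t_i)]$.

**Definition 2 (Controlled Throughput).** Let $\eta^*(\lambda)$ be the infimum of the mean delay over stabilizing policies, and let $\lambda^{\rm c}_{\max}(\eta)=\sup\{\lambda:\eta^*(\lambda)\le\eta\}$.

## 3 Passage Count Properties of the Horizontal Traffic Queue

The results of this section hold on every sample path. They concern an arbitrary set of *tracked* vehicles. The speed of a tracked vehicle is at most the $m$-th power of its distance to the next tracked vehicle, whatever else is on the road.

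**Lemma 1 (Displacement).** *Suppose that $n$ vehicles remain on the road during $[s,s+t]$, and that their ordered positions satisfy $|x_j(s)-jL/n|\le w$. Then no vehicle moves more than $2w+L/n+t(L/n)^m$ in this interval. One may always take $w=L$.*

*Proof.* A maximizer of $x_j-jL/n$ has headway at most $L/n$. Hence the maximum grows at rate at most $(L/n)^m$. Every vehicle stays between some $x_j$ and $x_{j+1}$, so it moves at most $x_{j+1}(s+t)-x_j(s)$. ∎

We count tracked vehicles from a chosen time origin. Let $Q^-(x,t)$ count those that reach $x$ from behind by time $t$. Let $Q(x,t)$ count those that *pass* $x$, which means that they enter at $x$, or reach it and do not leave there. Let $A(J,t)$ and $E(J,t)$ count entries and exits in a set $J$.

Simultaneous events are processed one at a time. An *instant* may be any of the resulting states, including the state just before an event. Reaching a point and then passing or leaving is a single event.

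**Lemma 2 (Passage Counts).** *Let $[a,b)$ be an arc of length $\ell\le L$, holding $K(s)$ tracked vehicles at instant $s$. Let $Y>0$, $\gamma\in(0,1]$ and $\zeta\in(0,\ell)$. Let $Q^\circ(a,t)$ be $Q(a,t)$ minus the number of tracked vehicles in $[a,a+\zeta)$. Given an instant $t$, put*
$$
\Xi(s)=\frac{\ell}{Y}+e^{(m+2)\gamma}Y^{m-1}(t-s)+E((a,b),t)-E((a,b),s)+\frac1\gamma\log\frac\ell\zeta+1 .
$$
*Then one of the following holds:*

*(A) $Q^\circ(a,t)\le\Xi(0)$;*

*(B) $Q^\circ(a,t)\le Q(a,s)-K(s)+\Xi(s)$ for some instant $s\le t$.*

*If $\zeta\le\gamma Y$ and $3Y\le\gamma\ell$, we may also require in (B) that $b$ is clear at $s$, meaning that $[b,b+\zeta)$ holds no tracked vehicle.*

*Proof.* Let $u_1\le\dots\le u_K$ be the distances from $a$ to the tracked vehicles in the arc. Add a stationary virtual vehicle at $u_{K+1}=\ell$. With $\omega(u)=u/Y+\gamma^{-1}\log u$, define
$$V=\max_{1\le r\le K+1}\big[Q(a,\cdot)-r+\omega(u_r)\big].$$

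We first check the effect of events. A passage of $a$ adds a term equal to $-\infty$ and preserves the others. An entry in $(a,b)$ does not increase $V$. When a vehicle reaches $b$, the virtual vehicle takes over its term. An exit in $(a,b)$ increases $V$ by at most one.

Now let $r\le K$ be a maximizer, and put $u=u_r$ and $y=u_{r+1}-u_r$. Then $\omega(u+y)-\omega(u)\le1$. Hence $y\le Y$ and $u+y\le e^\gamma u$. By concavity,
$$y\,\omega'(u)\le e^\gamma y\,\omega'(u+y)\le e^\gamma.$$
If $r<K$, the maximizing term therefore grows at rate at most $e^\gamma Y^{m-1}$.

Call $s$ *open* if $V(s)\le Q(a,s)-K(s)+\omega(\ell)$. At other instants all maximizers have $r<K$. Integrate from the last open instant before $t$, or from $0$ if there is none. The first claim follows from $V(0)\le\omega(\ell)$ and $V(t)\ge Q^\circ(a,t)-1+\omega(\zeta)$.

For the second claim, require also that $b$ be clear at open instants. The only new moving maximizer is $r=K$ when $b$ is not clear. Its headway is at most $y+\zeta$. Also $u\ge\ell/3$, which gives $\omega'(u)\le2/Y$. Its term grows at rate at most $(e^\gamma+2\gamma)(Y+\zeta)^{m-1}\le e^{(m+2)\gamma}Y^{m-1}$. ∎

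**Corollary 1 (Storage).** *Consider the vehicles that pass $a$ during an interval of length $t$, and at its end are on the road in $[a+\zeta,a+\ell)$. Their number is at most $(1+e^{m+2})(\ell^{m-1}t)^{1/m}+\log(\ell/\zeta)+1$.*

*Proof.* Track only these vehicles, from their last passage of $a$. Then $Q(a,s)=K(s)$ and there are no exits. Apply Lemma 2 with $\gamma=1$ and $Y=(\ell/t)^{1/m}$. ∎

## 4 Busy Period Properties of the Horizontal Traffic Queue

### 4.1 A Reference Flow

We first construct, in scaled units, the flow along which gridlock forms. Fix $\kappa\in[0,1/2]$.

Under (R), let $\Lambda$ be one period, $L'=\infty$, and $k(x)=(1-\kappa)\int_{(-\infty,x]}\varphi(du)/G(u)$. Then $k(x+L)=k(x)/\sigma$ and $kG=(1-\kappa)q$.

Under (S), fix $x_0\in(0,L)$ and a finite $L'\ge x_0$, and let $\Lambda=[0,L')$. Let $k=1-\kappa$ on $\Lambda$, with $k(0-)=0$. In the reference flow, $G(x)$ stands for $G(\min\{x,x_0\})$.

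In both cases $G\,dk=(1-\kappa)\,d\varphi$. Define $I=\int_\Lambda(kG)^{-\beta}dx$ and
$$
S(x,z)=\beta\int_x^{L'}\big[k(u)(G(u)+z)\big]^{-\beta-1}du,\qquad z(x,t)=\inf\{z>0:S(x,z)\le t\}.
$$
The reference flow, its density and its mass are
$$g=k(G+z),\qquad \rho=g^{-\beta},\qquad \bar N(t)=\int_\Lambda\rho(x,t)\,dx .$$

**Lemma 3.** *The function $z$ is non-increasing in both variables, and is bounded and Lipschitz on $\Lambda\times[t_0,\infty)$ for every $t_0>0$. Outside countably many values of $x$ and the curve $t=S(x,0+)$, its derivatives exist, are continuous, and satisfy*
$$\rho_t=-k z_x. \tag{2}$$
*Moreover, $\bar N$ is concave and increases from $0$ to $I$, and $\bar N'(t)=\int_\Lambda z(x,t)\,dk(x)$.*

*Proof.* The function $S$ decreases in both variables, and $S\le Cz^{-\beta-1}$ on $\Lambda$. This gives monotonicity and $z\le Ct^{-1/(\beta+1)}$. Also $z(x,0+)=\infty$.

Where $z>0$, implicit differentiation gives $z_t=1/S_z$ and, at continuity points of $k$ and $G$, $z_x=\beta g^{-\beta-1}z_t$. This proves (2). The Lipschitz bound follows from $|S_z|\ge(\beta+1)S/(G(x)+z)$.

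Under (R), $S(x+L,\sigma z)=S(x,z)$, so $kz$ and $z/G$ are periodic. Under (S), $z(\cdot,t)$ vanishes near $L'$. In both cases, integrating (2) by parts gives the formula for $\bar N'$, which is non-increasing. The limits of $\bar N$ follow by dominated convergence. ∎

### 4.2 Upper Bound on the Probability of a Long Busy Period

**Proposition 1.** *Assume (S) or (R), and let $\Gamma'<\Gamma$. There is a $t_1$ such that $\Pr(B>t_1M^m)\le e^{-\Gamma'M}$ for all large $M$.*

*Proof.* Take $\kappa=0$. Under (S), take $L'=x_0$ close enough to $L$ that $(m-1)I>\Gamma'$, and set $z=0$ on $[x_0,L]$. Choose $0<t_0<t_1$ with $(m-1)\bar N(t_1)-m\bar N(t_0)>\Gamma'$.

In scaled time, the arrival rate is $M$ and the speeds are $(My_i)^m$. Put $\hat z(x,t)=z(x,\max\{t,t_0\})$ and
$$\Pi(t)=\prod_{i\text{ on the road}}\Big(1+\frac{\hat z(x_i(t),t)}{G(x_i(t))}\Big)\ \ge1 .$$
We use the filtration that reveals a destination only when it is reached. For each vehicle, $\mathbf 1\{\text{still on the road}\}/G(x_i(t))$ is a local martingale, and different vehicles make conditionally independent exit decisions. A trajectory meets the exceptional set of Lemma 3 at countably many times. Hence $\Pi(t)\exp(-\int_0^t f)$ is a non-negative local martingale, where
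$$
f(t)=M\int_\Lambda\hat z\,dk+\sum_i\frac{\hat z_t+(My_i)^m\hat z_x}{G+\hat z}(x_i,t).
$$
Its initial mean is $1+\bar N'(t_0)$.

Since $\hat z_x\le0$, we have $\int_0^{t_0}f\le Mt_0\bar N'(t_0)\le M\bar N(t_0)$. For $t>t_0$, equation (2) and $\rho=g^{-\beta}$ show that the $i$-th summand equals
$$-\frac{\rho_t}{\rho}\big[(m-1)+(\rho My_i)^m\big]\le-mM\,y_i\,\rho_t(x_i,t),$$
where we used $m-1+u^m\ge mu$. Therefore
$$f(t)\le M\Big[\bar N'(t)-m\sum_i y_i\,\rho_t(x_i,t)\Big].$$

If the road is occupied and all headways are at most $h$, the sum is at least $\int\inf_{|u-x|\le h}\rho_t(u,t)\,dx$. By Lemma 3, this converges to $\bar N'$ in $L^1[t_0,t_1]$ as $h\to0$.

Larger headways are rare. Since $D$ has an exponential moment, there is a $C$ such that the total length of the trips arriving by $t_1$ exceeds $CM$ with probability at most $e^{-(\Gamma'+1)M}$. Outside this event, some headway exceeds $h$ for a total time of at most $CM/(Mh)^m=o(1)$.

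Fix $h$ small. On the rest of $\{B>t_1M^m\}$ we then have $\int_0^{t_1}f\le-\Gamma''M$ for some fixed $\Gamma''>\Gamma'$. Markov's inequality completes the proof. ∎

### 4.3 Lower Bound on the Probability of Gridlock

We prove the lower bound in a form that tolerates both control and additional traffic.

**Definition 3 (Gridlock Exponent).** A number $\Gamma'$ is a *gridlock exponent* if there are $c,d>0$ such that the following holds for all small $\lambda$. Start from any state, let vehicles arrive at any rate $\lambda'\ge\lambda$, and mark each arrival independently with probability $\lambda/\lambda'$. Call a vehicle *late* if it is held for longer than $d$. Use any policy, possibly depending on the marks, under which for every $t$ at most $c\lambda t$ of the marked vehicles arriving in $[0,t]$ are late. Then
$$\Pr\big(N(t)\ge\lfloor c\lambda t\rfloor\ \ \forall t\ge0\big)\ge e^{-\Gamma'M}. \tag{3}$$

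Fix $c_0\in(0,L/2)$ with $2^mc_0^{m-1}<\beta$. In unscaled time, put
$$\zeta(t)=c_0(1+t)^{-\beta},\qquad\text{so that}\quad(2\zeta(t))^m<-\zeta'(t). \tag{4}$$

**Proposition 2.** *Assume (S) with $\Gamma<\infty$, or (R). Then every $\Gamma'>\Gamma$ is a gridlock exponent.*

*Proof.* We choose small parameters in the following order: $\kappa$; then $w_0=L-x_0$, under (S); then $\varepsilon,t_0,\gamma,c$. Finally we take $M$ large.

Under (S), let $I_0=\int_{x_0}^LG^{-\beta}$, computed with the original $G$, and let $C_1$ be the constant of Lemma 5. Take $L'=x_0+C_2w_0$. Then
$$g(x_0,t)=\max\big\{(1-\kappa)G(x_0),\ (\beta C_2w_0/t)^{(m-1)/m}\big\}.$$
So we can fix $C_2$, independently of $x_0$, such that
$$\int_0^tg(x_0,s)\,ds\ge\tfrac14G(x_0)t+C_1(w_0^{m-1}t)^{1/m}\qquad\forall t\ge0. \tag{5}$$
Since $w_0G(x_0)^{-\beta}\le I_0$, we have $(m-1)I\le(1-\kappa)^{-\beta}(\Gamma+(m-1)C_2I_0)$. Under (R), $(m-1)I=(1-\kappa)^{-\beta}\Gamma$.

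*Step 1: Seeding.* Let $d=\varepsilon^{m^2}$, $n_0=\lceil2\varepsilon M\rceil$, $s_n=d(n^m+1)$ and $T_0=s_{n_0}$. Require exactly one marked arrival in each interval $(d(n-1)^m,dn^m]$, $n\le n_0$. This has probability at least
$$e^{-\lambda T_0}\prod_{n\le n_0}\lambda dn^{m-1}\ge e^{-C\varepsilon\log(1/\varepsilon)M}.$$
Those of these vehicles that are not late are the *seeds*. Since $c\lambda dn^m\le n/2$, at least $n/2$ seeds have entered by time $s_n$.

Under (R), require also that no seed leaves by $T_0$. As long as none has left, Lemma 1 bounds every displacement during $[s_n,s_{2n}]$ by $3L+(4L)^m$. The same bound holds during $[0,s_1]$. It therefore suffices that the $n$-th trip be longer than $C(1+\log(n_0/n))$ for each $n$. A trip exceeds $y$ with conditional probability at least $\sigma^{1+y/L}$, so this costs a factor $e^{-Cn_0}$. For small $c$, the inequality in (3) then holds up to $T_0$. We condition only on the observed history, so the seeds retain the hazard $H$.

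Under (S), require instead that all $n_0$ trips exceed $x_0$, which costs a factor $G(x_0)^{n_0}$. Consider the seeds together with the marked vehicles that arrive after $T_0$ and are not late. As these pass $x_0$, we assign their destinations from an independent i.i.d. list. We require that the list belong to the event of Lemma 5, which costs a factor $e^{-C_1I_0M}$.

*Step 2: Change of measure.* In Steps 2–4 we use scaled units, with the time origin at $T_0$. We track the marked vehicles that arrive after $T_0$ and are not late. Under (R) we also track the seeds. Their scaled counting measure $\nu$ at $T_0$ has mass $|\nu|\in[\varepsilon,3\varepsilon]$. Under (S), $\nu=0$. The reference counts are
$$\bar Q(x,t)=\int_{t_0}^{t_0+t}g(x,s)\,ds,\qquad \bar Q^-(x,t)=\bar Q(x-,t),$$
$$\bar A(J,t)=\int_{t_0}^{t_0+t}\!\!\int_J(G+z)\,dk\,ds,\qquad \bar E(J,t)=t\int_Jk(x-)\,|dG(x)|.$$

Conditionally on Step 1, define a law $\tilde P$ by two changes.

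- Marked vehicles arrive with intensity $M[\kappa\,d\varphi+(G+z(x,t_0+t))\,dk]$.
- The $n$-th tracked vehicle to reach $x$ leaves there with hazard $|dG(x)|/(G(x-)+z(x,t_0+s))$, where $s$ solves $\bar Q^-(x,s)=n/M$. Under (S), this applies only to $x\le x_0$.

The hazard thus depends on the number of earlier passages, and not on the clock. It increases with $n$ towards $H$, so its entropy cost decreases with $n$. Bounding the sum over $n$ by an integral, Lemma 4 shows that $\tilde P$ has relative entropy at most $(m-1)IM$ over the entire time axis. The entropy inequality then gives, for every event $F$,
$$\Pr(F\mid\text{Step 1})\ge\exp\Big(-\frac{(m-1)IM+\log2}{\tilde P(F)}\Big). \tag{6}$$

Choose a grid $0=a_0<\dots<a_p$, with $a_p=L$ under (R) and $a_p=x_0$ under (S). On each open cell, we require that the masses of $H$ and $\varphi$ be at most $\gamma$, and that $g(\cdot,t)$ oscillate by at most $\gamma$ for every $t\ge t_0$. Lemma 3 allows this, with large atoms placed at grid points. From now on, $C$ is independent of $\gamma$ and the grid.

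Let $F$ be the event that, for all $t\ge0$ and for every grid point or open cell $J$,
$$|A(J,t)-\bar A(J,t)-\kappa\varphi(J)t|\le\gamma(1+t)/p, \tag{7}$$
$$E(J,t)\le\bar E(J,t)+\int_J\big(Q^-(x,t)-\bar Q^-(x,t)\big)_+H(dx)+\gamma(1+t)/p. \tag{8}$$

We claim that $\tilde P(F)\to1$, uniformly over states, rates $\lambda'$ and policies. Indeed, $g(x-,\cdot)$ times the new hazard equals $k(x-)|dG|$, and the new hazard never exceeds $H$. So the first two terms on the right of (8) bound the compensator of $E$, up to $H(J)/M$. The scaled arrival and exit martingales have variance at most $C(1+t)/M$, because each vehicle arrives and leaves at most once. Doob's inequality on dyadic time intervals gives a total failure probability $O(1/M)$. Late vehicles change $A$ by at most $c(1+t)$, and the other delays are at most $d/M^m$. This proves the claim when $c\le\gamma/(4p)$.

By (6) and the choice of parameters, Step 1 and $F$ together have probability at least $e^{-\Gamma'M}$. It remains to show that they imply the event in (3).

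*Step 3: An excess of passages comes from an earlier excess downstream.* Fix an instant $t$, and let $\zeta=\zeta(T')$ for some $T'\in[T_0,T_0+tM^m]$. Then $\zeta=o(1/M)$ and $\log(1/\zeta)\le C\log(M(2+t))$. Put $\Delta=Q^\circ-\bar Q$ at grid points, and $\Delta^-=Q^--\bar Q^-$.

Take a cell $J=(a,b)$ and an instant $u\le t$. For $x\in[a+\zeta,b]$, conservation of vehicles gives $Q^-(x,u)\le Q^\circ(a,u)+A(J,u)+\nu[a,b)$. Hence
$$\Delta^-(x,u)\le\Delta(a,u)+\nu[a,b)+C\gamma(1+u). \tag{9}$$
For $x\in(a,a+\zeta)$, the same holds with an additional term $C(1+u)$, which bounds the number of tracked vehicles. Since $H((a,a+\zeta))\to0$, (8) yields
$$E(J,u)-\bar E(J,u)\le H(J)\Delta(a,u)_++\gamma\nu[a,b)+C\gamma\big(H(J)+1/p\big)(1+t). \tag{10}$$

Apply the second form of Lemma 2 at the instant $u$, with $1/(MY)=\inf_J\rho(\cdot,t_0+u)$. Since $g$ is non-increasing in time and oscillates by at most $\gamma$ on $J$, we get, in scaled units,
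$$
\Xi(s)\le\int_J\rho(x,t_0+u)\,dx+\bar Q^-(b,u)-\bar Q^-(b,s)+E(J,u)-E(J,s)+C\gamma(u-s)+\gamma(1+t)/p.
$$
Conservation of vehicles, and its reference counterpart obtained from (2), read
$$Q(a,s)-K(s)=Q^-(b,s)+E(J,s)-A(J,s)-\nu[a,b),$$
$$\bar Q(a,u)=\bar Q^-(b,u)+\bar E(J,u)-\bar A(J,u)+\int_J\big[\rho(x,t_0+u)-\rho(x,t_0)\big]dx .$$
We combine these with (7), (10) and $\bar A(J,u)-\bar A(J,s)\le C\gamma(u-s)$. Write $\Psi_h(v)=v-hv_+$. Alternative (B) gives an instant $s\le u$, at which $b$ is clear, such that
$$\Delta^-(b,s)\ge\Psi_{H(J)}(\Delta(a,u))+\nu[a,b)+\kappa\varphi(J)s-e_J, \tag{11}$$
where
$$e_J=\int_J\rho(x,t_0)\,dx+C\gamma\Big[u-s+\nu[a,b)+\big(H(J)+1/p\big)(1+t)\Big].$$
Alternative (A) gives $\Psi_{H(J)}(\Delta(a,u))\le e_J$, with $s=0$.

When $b$ is clear, $Q^\circ(b,s)=Q^-(b,s)-E(\{b\},s)+A(\{b\},s)$. Hence (7) and (8) give
$$\Delta(b,s)\ge\Psi_{H(\{b\})}(\Delta^-(b,s))+\kappa\varphi(\{b\})s-2\gamma(1+t)/p. \tag{12}$$

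We iterate (11) and (12) across $p$ cells, starting from $(a_i,t)$, with $i=0$ under (S). The terms $u-s$ telescope, so the errors sum to at most
$$e(t):=\bar N(t_0)+C\gamma(1+t).$$
The maps $\Psi_h$ are non-decreasing and 1-Lipschitz, and multiply positive arguments by $1-h$. We have $1-H(\{b\})=G(b)/G(b-)$ and $1-H(J)\ge e^{-2H(J)}\ge(G(b-)/G(a))^2$. The product of all these factors is thus at least $\alpha$, where $\alpha=\sigma^2$ under (R) and $\alpha=G(x_0)^2$ under (S).

By induction along the cells, if $\alpha\Delta(a_i,t)>e(t)$, then (A) never occurs. In that case there is an instant $s\le t$ with
$$\Delta(a_{i+p},s)\ge\alpha\Delta(a_i,t)-e(t)+\alpha\big(|\nu|+\kappa s\,\varphi((a_i,a_{i+p}])\big). \tag{13}$$

*Step 4: Conclusion under (R).* Fix $\zeta=\zeta(T_0)$ and let $\chi(t)=\alpha(\varepsilon+\kappa t)/2$. Choose $t_0$ and then $\gamma$ so that $e(t)<\alpha\chi(t)$ for all $t$.

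Initially $\Delta\le0$, and $\Delta$ increases only by jumps of $1/M$. Suppose that $t$ is the first instant at which $\Delta(a_i,t)\ge\chi(t)$ for some $i$. Up to this instant, $\Delta\le\chi+1/M$ at every grid point. But (13) gives $\Delta(a_i,s)\ge2\chi(s)$ for some $s\le t$, a contradiction. Hence $\Delta<\chi$ for all time.

Now sum (7) and (8) over the ring, and use (9). The total mass of $H$ is at most $\log(1/\sigma)$, each $H((a,b])$ is at most $1-\sigma+\gamma$, and $\bar A\ge\bar E$ on the whole ring. The scaled number of tracked vehicles on the road is therefore at least
$$\sigma|\nu|+\kappa t-\chi(t)\log(1/\sigma)-C\gamma(1+t)\ge\tfrac12\sigma(\varepsilon+\kappa t)$$
for small $\gamma$. This gives (3) for small $c$.

*Step 5: Conclusion under (S).* We return to unscaled time. Let $T^*$ be the first time $T\ge s_1$ at which $[0,\zeta(T))$ holds no vehicle. Before $T^*$, a vehicle at $L-\zeta(T)$ has headway less than $2\zeta(T)$. By (4), no seed or tracked vehicle gets beyond $L-\zeta(T)$ at any time $T\le T^*$. So the bound of Lemma 5 holds up to and including $T^*$.

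Choose $T_*\in(0,1]$ with $T_*L^m<\zeta(1)$. The first seed lies in $[0,\zeta(T))$ for $s_1\le T\le T_*$.

For $T_*\le T\le\min\{T^*,M^m\}$, apply the first form of Lemma 2 to the seeds on $[0,x_0)$, with $\zeta=\zeta(T)$, $\gamma=1$ and $Y=(1+T)^{-1/m}$. No seed leaves in this arc, and Lemma 5 bounds the number that have passed $x_0$. So at most $C_3T^{1/m}$ seeds have left $[0,\zeta(T))$, where $C_3\ge1$ does not depend on $\varepsilon$. On the other hand, at least $\min\{\varepsilon M,(T/2d)^{1/m}/4\}$ seeds have entered.

Put $t_2=\frac12(\varepsilon/(2C_3))^m$. For small $\varepsilon$ and $T\le2t_2M^m$, at least $C_3T^{1/m}\ge\lambda T$ seeds are therefore in $[0,\zeta(T))$. In particular, $T^*>2t_2M^m\ge T_0+t_2M^m$.

Next let $T=T_0+tM^m\le T^*$ with $t\ge t_2$, and take $\zeta=\zeta(T)$. Choose $t_0$ and $\gamma$ so that $e(t)+\gamma(1+t)\le\alpha\kappa t/4$ for all $t\ge t_2$. Suppose that $[0,\zeta)$ holds fewer than $\kappa tM/4$ tracked vehicles. Since $\bar Q(0,t)=\bar A(\{0\},t)$, (7) gives $\Delta(0,t)\ge\kappa t/2$. Then (13) gives an $s\le t$ with
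$$\Delta(x_0,s)\ge\alpha\kappa t_2/4. \tag{14}$$

Put $s'=(1+T_0)/M^m$, so that $(s')^{1/m}\le4\varepsilon^{m+1}$. Lemma 5 and (5) give $Q(x_0,s)\le\int_0^{s+s'}g(x_0,v)\,dv$. Since $g$ is non-increasing in time,
$$\Delta(x_0,s)\le\int_0^{s'}g(x_0,v)\,dv+\int_0^{t_0}g(x_0,v)\,dv\le C_4\big(\varepsilon^{m+1}+t_0^{1/m}\big),$$
where $C_4$ is independent of $\varepsilon$ and $t_0$. As $t_2$ is of order $\varepsilon^m$, this contradicts (14) once $\varepsilon$, and then $t_0$, are small.

Thus $[0,\zeta(T))$ holds at least $\kappa tM/4$ vehicles at all such times. Hence $T^*=\infty$, and (3) follows for small $c$. ∎

For class (F), a shorter argument gives the order of the exponent.

**Proposition 3.** *Assume (F). There are $\Gamma_-,t_1>0$ such that $\Pr(B>t_1M^m)\le e^{-\Gamma_-M}$ for large $M$. There is also a finite gridlock exponent $\Gamma_+$.*

*Proof.* Except with probability exponentially small in $M$, at most $2t_1M$ vehicles arrive by time $t_1M^m$, and their trips total at most $2t_1M\,E[D]$. By Jensen's inequality, $\sum y_i^m\ge L^mN^{1-m}$ (see [1, Lemma 2]). So the road empties by that time if $t_1^{m-1}<L^m/(2^mE[D])$. This proves the first claim.

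For the second, split the ring into equal cells of length $w\le L/8$, with $\Pr(D>8w)\ge1/2$. The first half of each cell has $\varphi$-mass at least some $p_0>0$. Choose $d\le1$ with $2dw^{m-1}\le1$ and $2dL^m\le4w$. Let $c=p_0/100$, $s_{-1}=0$ and $s_i=2^id$.

*Generation $i$* consists of the marked arrivals during $(s_{i-1},s_i]$ that have $D>8w$ and originate in the first half of a cell. Require each cell to receive at least $C_52^{i/m}+5c\lambda s_i$ members of each generation $i$, where $C_5$ is a large constant.

These counts are independent Poisson variables with means at least $\mu_i=p_0\lambda s_i/4$. Put $R_i=2^{i/m}/M$, so that $\mu_i$ is a constant multiple of $2^{i/m}R_i^{m-1}$. When $R_i$ is below a large constant, the bound $\Pr(\mathrm{Poisson}(\mu)\ge n)\ge e^{-\mu}(\mu/n)^n$ shows that minus the log-probability of a requirement is at most $CMR_i(1+|\log R_i|)$. For larger $R_i$, it is at most $2e^{-\mu_i/8}$ by Chernoff's bound. The sum over cells and generations is at most $CM$.

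We show by induction that every vehicle moves at most $4w$ during $[0,s_1]$ and during each $[s_i,s_{i+1}]$. Suppose that this holds up to $s_{i+1}$. The members of generation $i$ that are not late have then entered and moved at most $8w$, so they are still on the road. Apply Corollary 1 at the midpoint of a cell, with $\zeta=w/2$ and $\ell=8w$. It shows that at most $C2^{i/m}$ of them have left that cell.

Each cell therefore retains at least $n_i=\lceil2^{i/m}+4c\lambda s_i\rceil$ of its own members. Select $n_i$ in every cell. Until one of them leaves the road, Lemma 1 bounds displacements during $[s_{i+1},s_{i+2}]$ by $3w+s_{i+1}(w/n_i)^m\le4w$. So none leaves, and the induction closes. On this interval, $N\ge n_i\ge c\lambda s_{i+2}$. ∎

Under (S) with $\Gamma<\infty$, and under (R), we set $\Gamma_-=\Gamma_+=\Gamma$. In each theorem below, the claim for (F) is that the lower and upper limits lie in $[\Gamma_-,\Gamma_+]\subset(0,\infty)$.

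**Theorem 1.** *Assume (S) with $\Gamma<\infty$, or (R). Without control,*
$$\lim_{\lambda\to0}\lambda^\beta\log\frac1{\Pr(B=\infty)}=\Gamma .$$
*The two-sided version holds under (F). In all three cases, $\liminf_tN(t)/t>0$ almost surely, for every $\lambda>0$.*

*Proof.* Propositions 1 and 3 bound $\Pr(B=\infty)$ from above. For the other direction, start from the empty road. On the event in (3), some busy period that starts by time $1/(c\lambda)$ is infinite. The mean number of busy periods that start by then is at most $1/c$. Hence $\Pr(B=\infty)\ge ce^{-\Gamma'M}$ for every $\Gamma'>\Gamma_+$.

For the last claim, apply (3) with a sufficiently small marked rate, and restart whenever its inequality fails. Each attempt succeeds with a conditional probability bounded away from zero. ∎

## 5 Throughput Analysis

### 5.1 Throughput over a Finite Horizon

**Theorem 2.** *Assume (S) with $\Gamma<\infty$, or (R). Then*
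$$\lim_{T\to\infty}\lambda_{\max}(T)^\beta\log T=\Gamma,\qquad\text{that is,}\quad\lambda_{\max}(T)\sim\Big(\frac{\Gamma}{\log T}\Big)^{m-1}.$$
*The two-sided version holds under (F).*

*Proof.* Let $0<\Gamma''<\Gamma'<\Gamma_-$ and $M=\log T/\Gamma''$. With probability tending to one, the initial vehicles leave before the first arrival. The mean number of later busy periods that start in $[0,T]$ is at most $\lambda T$. Each lasts longer than $t_1M^m$ with probability at most $T^{-\Gamma'/\Gamma''}$. The number of arrivals in such a time is Poisson with mean $t_1M$, and it reaches $K_T-1$ with probability $o(1/T)$. So $N\le K_T$ on $[0,T]$ with probability tending to one.

Now let $\Gamma''>\Gamma'>\Gamma_+$ and $M=\log T/\Gamma''$, and take any arrival rate $\lambda'\ge\lambda$. Make repeated attempts at the event in (3), as in Theorem 1. An attempt that survives for time $(K_T+2)/(c\lambda)=T^{o(1)}$ takes $N$ above $K_T$. Each attempt does so with conditional probability at least $T^{-\Gamma'/\Gamma''}$, and $[0,T]$ has room for $T^{1-o(1)}$ attempts. So $N$ exceeds $K_T$ with probability tending to one, uniformly in $\lambda'$. ∎

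### 5.2 Throughput under an Arbitrary Release Control Policy

**Definition 4 (Timer Policy).** Release vehicles on arrival until the current busy period has lasted $t_1M^m$. From then on, hold all arrivals, and release the oldest whenever the road is empty. Resume immediate release when no vehicle is on the road or waiting. From a non-empty initial condition, start by holding.

**Theorem 3.** *Assume (S) with $\Gamma<\infty$, or (R). Then*
$$\lim_{\lambda\to0}\lambda^\beta\log\frac1{\eta^*(\lambda)}=\Gamma,\qquad \lim_{\eta\to0}\lambda^{\rm c}_{\max}(\eta)^\beta\log\frac1\eta=\Gamma .$$
*Timer policies achieve every exponent below $\Gamma$. The two-sided versions hold under (F).*

*Proof.* *Achievability.* Let $\Gamma'<\Gamma_-$, and take $t_1$ from Proposition 1 or 3. Suppose that the timer expires after $n$ arrivals whose trips total $W$. The road then clears within time $U=L^{-m}n^{m-1}W$.

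The rest of the cycle is an M/G/1 busy period with service times $D/L^m$ and initial work at most $U$. For small $\lambda$, its load is below $1/2$. Its total delay is at most its length times its number of arrivals, and so has conditional mean at most $C(1+U)^2$.

All moments of $U$ are polynomially bounded in $M$. By Hölder's inequality, the mean delay per cycle is at most $e^{-(\Gamma'-o(1))M}$. The cycles are i.i.d., have finite mean length, and contain at least one vehicle. So the policy is stabilizing, and the renewal reward theorem gives the same bound on its mean delay.

*Converse.* Let $\Gamma'>\Gamma_+$, with $c,d$ as in Definition 3. Consider a stabilizing policy with mean delay $\eta$ at any rate $\lambda'\ge\lambda$. Mark arrivals independently, and let $V$ be the counting measure of the arrival times of late marked vehicles. Define
$$\mathcal F=\{s\ge0:\ V((s,s+t])>c\lambda t\text{ for some }t>0\}.$$

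Fix $s$, and modify the policy after $s$ as follows. A marked vehicle is released after a wait of exactly $d$ if holding it longer would violate a constraint $V((s,s+t])\le c\lambda t$. The modified policy satisfies Definition 3 from time $s$. It agrees with the original policy forever when $s\notin\mathcal F$. Since the original policy is stabilizing, (3) implies
$$\Pr(s\in\mathcal F)\ge e^{-\Gamma'M}\qquad\forall s\ge0. \tag{15}$$

Let $v=\limsup_TV([0,T])/(\lambda T)$. Every late vehicle waits more than $d$, and the marks are independent of the original system. Hence $E[v]\le\eta/d$.

We use F. Riesz's one-sided maximal inequality: for a finite measure $\mu$ and $a>0$, the set of $s$ with $\mu((s,s+t])>at$ for some $t>0$ has length at most $\mu(\mathbb R)/a$. If $v<c/2$ and $T$ is large, every interval that witnesses a point of $\mathcal F\cap[0,T]$ ends by $2T$. Thus $|\mathcal F\cap[0,T]|\le V([0,2T])/(c\lambda)$, and
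$$\limsup_T|\mathcal F\cap[0,T]|/T\le2v/c.$$
This also holds trivially if $v\ge c/2$. By (15) and Fatou's lemma,
$$\eta\ge\tfrac12cd\,e^{-\Gamma'M}.$$
This proves the first limit. Since the bound holds for all $\lambda'\ge\lambda$, the second follows by inversion. ∎

**Remark 1.** The delay bound behind Theorem 5 of [1] is bounded away from zero. Below that level, the statement there defaults to a fixed positive throughput. Theorem 3 shows that this default cannot hold as $\eta\to0$ under (F), for any notion of stability that excludes linear growth of the queue.

## 6 Examples

The first row below is a demand simulated in [1].

| Origins | Trip lengths | $\Gamma$ |
|---|---|---|
| Single ramp | One full lap | $(m-1)L$ |
| Single ramp | Uniform on $[0,L]$ | $L(m-1)^2/(m-2)$ if $m>2$, and $\infty$ otherwise |
| Uniform | Exponential with mean $\bar D$ | $(m-1)(L^m/\bar D)^\beta$ |

Since $\int q=E[D]$, Jensen's inequality gives $\Gamma\ge(m-1)(L^m/E[D])^\beta$, with equality only when $q$ is constant almost everywhere. Within (S) and (R), uneven demand therefore postpones gridlock by an exponential factor. The least used part of the road contributes most to $\Gamma$.

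The second row reveals a phase transition inside the super-linear regime.

**Proposition 4.** *Consider a single ramp with trips uniform on $[0,L]$, and no control. If $m>2$, the queue grows linearly almost surely for every $\lambda>0$. If $1<m<2$, then $E[B]<\infty$ whenever $\lambda<(2-m)L^{m-1}$.*

*Proof.* The first claim follows from Theorem 1. For the second, consider the weighted workload $\sum_i\int_{x_i}^{D_i}(L-u)^{-m}du$. The foremost vehicle has headway at least $L-x_i$, so this workload falls at rate at least one while the road is occupied. Each arrival adds $L^{1-m}/(2-m)$ on average. Comparison with an M/G/1 queue gives the claim. ∎

## 7 Conclusions

For a single ramp with $\Gamma<\infty$, and for fixed split ratios, one integral of the demand determines the probability of gridlock in light traffic, the throughput over long horizons, and the least delay needed for stability. No sharper analysis, and no release policy ignorant of destinations, can improve the leading terms in Theorems 2 and 3.

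We have not identified the constant under (F). There, a vehicle's chance of leaving depends on where it entered, so the martingale of Proposition 1 is not available. The case $m=2$ of Proposition 4 is also left open.

## 8 Appendix

We use the following consequence of the likelihood formula for point processes [12]. Multiplying a continuous compensator by a predictable factor $r$ costs relative entropy $r\log r-r+1$ per unit of the original compensator. At an atom, the cost is the divergence between the two Bernoulli laws. The total relative entropy is the mean of the accumulated cost under the new law.

**Lemma 4 (Cost of the Reference Flow).** *For fixed $z\ge0$, let $\mathcal C(dx,z)$ be the cost per unit time of two changes: the arrival intensity changes from $G\,dk$ to $(G+z)\,dk$, and the hazard of a flow $k(x-)(G(x-)+z)$ changes from $H$ to $|dG|/(G(x-)+z)$. Then*
$$\int_0^\infty\!\!\int_\Lambda\mathcal C(dx,z(x,t))\,dt=(m-1)I.$$

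*Proof.* Let $\Phi(G,z)=(G+z)\log(1+z/G)-z$. The arrivals cost $\Phi\,dk$. The continuous part of the hazard costs
$$k\,[z/G-\log(1+z/G)]\,|dG|=k\,\Phi_G\,dG.$$
At an atom, the flow times the Bernoulli divergence equals $k(x-)[\Phi(G(x),z)-\Phi(G(x-),z)]$. Therefore
$$\mathcal C(dx,z)=d_x\big[k(x)\Phi(G(x),z)\big].$$

For each $x$, substitute $t=S(x,z)$, noting that times with $z=0$ cost nothing. The total cost becomes $\int_0^\infty dz\int_\Lambda|S_z|\,d_x[k\Phi]$. We integrate by parts in $x$.

Under (S), the boundary terms vanish, because $k(0-)=0$ and $S_z(L',z)=0$. Under (R), they cancel after the substitution $z\mapsto\sigma z$. They are finite: as $z\to0$, $|S_z|=O(z^{-1}\log(1/z))$ and $\Phi=O(z^2)$, while as $z\to\infty$, $|S_z|=O(z^{-\beta-2})$ and $\Phi=O(z\log z)$.

With $\theta=1+z/G$, the remaining term is
$$\int_\Lambda(kG)^{-\beta}dx\cdot\beta(\beta+1)\int_1^\infty(\theta\log\theta-\theta+1)\,\theta^{-\beta-2}d\theta.$$
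Two integrations by parts reduce this to $I\int_1^\infty\theta^{-\beta-1}d\theta=I/\beta=(m-1)I$. ∎

The last lemma treats the end of the road under (S), where $G$ may tend to zero and the law of large numbers fails. Time and counts are unscaled.

**Lemma 5.** *Assume (S) with $\Gamma<\infty$. Let $x_0\in[L/2,L)$, $w_0=L-x_0$ and $I_0=\int_{x_0}^LG^{-\beta}$. Let $D_1',D_2',\dots$ be i.i.d. with the law of $D$ given $D>x_0$. There are a constant $C_1=C_1(m,c_0)$ and an event for this list, of probability at least $e^{-C_1I_0M}$, with the following property.*

*Take any family of vehicles entering after time $0$, in which the $i$-th to pass $x_0$ has trip length $D_i'$. If none has gone beyond $L-\zeta(t)$ by time $t$, then the number that have passed $x_0$ by time $t$ is at most*
$$\tfrac14\lambda G(x_0)(1+t)+C_1\big(w_0^{m-1}(1+t)\big)^{1/m}.$$

*Proof.* Constants in this proof depend only on $m$ and $c_0$. Put
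$$r=\tfrac14\lambda G(x_0),\qquad w_j=2^{-j}w_0,\qquad p_j=\frac{G(L-w_{j+1})}{G(x_0)},\qquad b_j=w_j(rp_j)^{-\beta}.$$
Monotonicity of $G$ gives $\sum_jb_j\le CI_0M$. Let $\vartheta=2^{-(m-1)/(2m)}$ and $\tilde b_j=\sum_{i\le j}\vartheta^{j-i}b_i$. Then $\tilde b_j\ge b_j$, $\tilde b_{j+1}\ge\vartheta\tilde b_j$, and $\sum_j\tilde b_j\le CI_0M$.

For $\tau\in\{1,2,4,\dots\}$, call $j\ge0$ *active* if $w_j\ge c_0\tau^{-\beta}$. For active $j$, the quantity $u_j=(w_j^{m-1}\tau)^{1/m}$ is bounded below by a positive constant. Apply Corollary 1 with $a=L-2w_j$, $\zeta=w_j$ and $\ell=2w_j$. It shows that, at any time up to $\tau$, the arc $[L-w_j,L)$ holds fewer than $K_j:=\lceil Cu_j\rceil$ vehicles of the family.

The ratios $R_j=u_j/\tilde b_j$ satisfy $R_{j+1}\le\vartheta R_j$. So the weights $\xi_j=c_1\min\{R_j,1/R_j\}^{(m-1)/2}$ sum to at most $1/2$, for a small constant $c_1$. Cut the start of the list into consecutive blocks, one for each active $j$ in decreasing order of $j$, with lengths $l_j=K_j+\lfloor r\tau\xi_j\rfloor$. Let $F_{j,\tau}$ be the event that block $j$ has at least $K_j$ entries greater than $L-w_{j+1}$. Our event is the intersection of all the $F_{j,\tau}$.

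*The count.* Given $t$, choose $\tau$ with $1+t\le\tau<2(1+t)$. Let $n_j$ be the largest list index of a vehicle that has passed $L-w_j$, or zero if there is none. For the first inactive $j$, $n_j=0$.

There is no overtaking. Hence every vehicle with index in $(n_{j+1},n_j]$ and trip longer than $L-w_{j+1}$ is now in $[L-w_j,L)$. So this range of indices cannot contain all of block $j$. By downward induction, $n_j$ is at most the last index of block $j$. Thus $n_0\le\sum_jl_j\le r\tau/2+Cu_0$, which is the stated bound.

*The probability.* The number of qualifying entries in block $j$ is binomial, with mean
$$\mu_j=l_jp_j\ge r\tau\xi_jp_j\ge\xi_ju_jR_j^{m-1}.$$

If $R_j$ exceeds a large constant, then $\mu_j\ge K_jR_j^{(m-1)/2}/C\ge2K_j$. Chernoff's bound gives
$$-\log\Pr(F_{j,\tau})\le CR_j^{-2}\le C\tilde b_j/R_j.$$

Otherwise, split the block into $K_j$ parts of length at least $l_j/(2K_j)$, and ask for one qualifying entry in each. This has probability at least $(\min\{1,\mu_j/K_j\}/C)^{K_j}$. Hence
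$$-\log\Pr(F_{j,\tau})\le C\tilde b_jR_j(1+|\log R_j|).$$

For fixed $j$, $R_j$ is multiplied by $2^{1/m}$ each time $\tau$ doubles. So these bounds sum over $\tau$ to at most $C\tilde b_j$. All the events are increasing in the independent variables $D_i'$. By Harris's inequality [13], the probability of their intersection is at least the product of their probabilities, which is at least $e^{-CI_0M}$. ∎
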